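\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CFB}{C_{\sf FB}}
\newcommand{\Rx}{\mathsf{Rx}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}[1]{1\{#1\}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\allowdisplaybreaks

\begin{document}

\title{The First-Order Capacity Region of Symmetric Erasure and Fading Broadcast Channels\\ with Low-Rate State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two statistically identical receivers with independent channel states describe these states over public feedback links of total rate $\CFB$. We determine the boundary of the capacity region to within $o(\sqrt{\CFB})$ as $\CFB\to0$. The result covers memoryless erasure channels, all finite memoryless channels whose states are ordered by noisiness, and scalar Gaussian channels with i.i.d.\ fading and a finite second logarithmic moment. For erasure channels with one-sided feedback, we extend it to positively correlated Markov erasures. For memoryless erasures of probability $\delta$ and delayed one-sided feedback, we also give a distortion-based outer-bound for every feedback rate, and achieve a fraction $1-\delta$ of its gain over time-sharing.
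\end{abstract}

\section{Introduction}

Feedback enlarges the capacity region of a broadcast channel, but the known capacity-achieving schemes rely on exact reports of the channel state. When control traffic is expensive, a receiver can afford only a small fraction of a bit per channel use. Vahid~\cite{vahid} asked what such feedback is worth on the two-user broadcast erasure channel (BEC). He proposed an outer-bound based on the Hamming distortion of the reported state, and left its tightness open.

We find the exact first-order value of low-rate state feedback, for that channel and for scalar Gaussian fading at every signal-to-noise ratio. Throughout, the two receivers are statistically identical and have independent states. The gain over time-sharing is proportional to $\sqrt{\CFB}$. Its coefficient is given, along the whole boundary of the region, by a single-letter formula: one maximizes the variance, over the channel state, of the rate carried by a private layer. It follows that the bound of~\cite{vahid} does not hold at small feedback rates, and we give a replacement. The suggestion in~\cite{vahid} that the state should be reported with deliberate distortion does turn out to be right.

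Our scheme schedules the users \emph{after} transmission. The transmitter sends a codeword indexed by the sum of two data symbols, one for each user. A very noisy report then indicates which user probably had the better channel. The transmitter multicasts the other user's symbol. This is useful data for that user, and it turns the earlier transmission into a private one for the favored user. The scheme remains first-order optimal for bursty erasures with instantaneous one-sided feedback, where one might have expected prediction to be the better use of the link.

\noindent{\bf Related Literature:}
The capacity region of the two-user BEC is known with full feedback from both receivers~\cite{gt}, from one receiver~\cite{lwv}, and with full feedback and channel memory~\cite{hs}. Achievable rates for Gaussian fading with perfect delayed state feedback appear in~\cite{hyp}. Wu and Wigger~\cite{ww} showed that any positive feedback rate helps on strictly less-noisy channels, a class that excludes identical receivers. Gains of infinite slope from a low-rate link are known for encoder cooperation in multiple-access channels; see~\cite{nel}. We are not aware of a published matching converse for broadcast channels in the low-rate regime.

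Resolving an earlier transmission by common information goes back to Dueck~\cite{dueck} and is central to~\cite{mat}. Claim~\ref{c:code} is an inner-bound of the type developed in~\cite{sw,ww}; the new element is the choice of its variables. We also use channel simulation~\cite{cuff}, a resolvability estimate~\cite{hayashi}, the Csisz\'ar--K\"orner telescoping sum~\cite{egk}, and Marton's idea of converting divergence into a coordinatewise comparison~\cite{marton}.

\section{Problem Formulation}

A transmitter sends independent uniform messages $W_F$ and $W_N$, of rates $R_F$ and $R_N$, to receivers $\Rx_F$ and $\Rx_N$ over $n$ slots. In slot $t$, receiver $k$ observes a real state $S_k[t]$ and an output $Y_k[t]$. The output is obtained by passing $X[t]$ through a channel determined by the state, with independent noise across slots and users. Both users have the same family of channels, and $Y^{(s)}$ denotes a generic output in state $s$. Except in Theorem~\ref{t:markov}, the states are i.i.d.\ copies of a variable $S$ across slots and users. For a function $f$ of the state, we write $\av f=\E f(S)$ and $\Var f=\Var f(S)$.

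We consider two classes of channels.

\noindent$\bullet$ \emph{Finite ordered channels.} All alphabets are finite, and $I(U;Y^{(s)})$ is non-decreasing in $s$ for every law of $(U,X)$. This holds if each state is a degraded version of the next. The BEC is the case $X\in\{0,1\}$, $Y^{(s)}=sX$, $S\sim\mathcal B(p)$, with $p=1-\delta\in(0,1)$.

\noindent$\bullet$ \emph{Gaussian fading channels.} Here $Y^{(s)}=\sqrt s\,X+Z$ with $Z\sim\mathcal{CN}(0,1)$, and $\frac1n\sum_t\E|X[t]|^2\le P$ for some $P>0$. We assume $S\ge0$, $\Pr(S>0)>0$, and $\E\log^2(1+S)<\infty$.

In slot $t$, receiver $k$ sends a symbol $K_k[t]\in\mathcal K_k[t]$ that is a function of $S_k^t$, where
\begin{align}\label{e:fb}
\sum_{\ell\le t}\log|\mathcal K_k[\ell]|\le tC_k,\qquad 1\le t\le n.
\end{align}
Let $K=(K_F,K_N)$ and $\CFB=C_F+C_N$. The input $X[t]$ is a function of $(W_F,W_N,K^{t-d})$ for a fixed delay $d\ge0$. Receiver $k$ decodes from $(Y_k^n,S_k^n,K^n)$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability. Feedback is \emph{one-sided} if $C_N=0$. The model of~\cite{vahid} is the BEC with one-sided feedback and $d=1$.

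Let $C_0=\max_{P_X}I(X;Y|S)$, subject to the power constraint if there is one. Without feedback, the capacity region is $R_F+R_N\le C_0$. For $0<R<C_0$, define the feedback gain
\begin{align}
\Gamma(R)=\max\{R+R_N-C_0:(R,R_N)\in\mathcal C\}\ge0.
\end{align}
Logarithms are natural. In formulas specific to the BEC, forward rates are in bits, so that $C_0=p$. Feedback rates are always in nats.

\section{Main Results}

Consider triples $(Q,U,X)$ with $Q$ finite, such that the law of $X$ given each $Q=q$ achieves $C_0$. Put $v_q(s)=I(X;Y^{(s)}|U,Q=q)$, and define
\begin{align}\label{e:psi}
\Psi(\rho)=\sup\big\{\E[\Var v_Q]:\ \E\av{v_Q}\le\rho\big\},
\end{align}
where the expectations are over $Q$. The function $\Psi$ is concave and non-decreasing.

\begin{theorem}\label{t:main}
Fix a finite ordered or Gaussian fading channel with i.i.d.\ states, a delay $d\ge0$, and $0<R<C_0$. Let $\rho=\min\{R,C_0-R\}$. As $\CFB\to0$, for any division of $\CFB$ between the receivers,
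\begin{align}\label{e:main}
\Gamma(R)=\sqrt{\tfrac12\Psi(\rho)\,\CFB}+o\big(\sqrt{\CFB}\big).
\end{align}
For the BEC, this reads
\begin{align}\label{e:bec}
\Gamma(R)=\sqrt{\tfrac12\delta\rho\,\CFB}+o\big(\sqrt{\CFB}\big).
\end{align}
For Gaussian fading, let $c(\alpha)$ and $\nu(\alpha)$ be the mean and variance of $\log(1+\alpha S)$. Then
\begin{align}\label{e:gauss}
\Psi(\rho)=\max\{\E\nu(\alpha):\ \E c(\alpha)\le\rho\},
\end{align}
where the maximum is over random variables $\alpha\in[0,P]$.
\end{theorem}

To first order, one-sided feedback is therefore as good as two-sided feedback of the same total rate, and the region is symmetric. In~\eqref{e:gauss}, $\alpha$ is the power of a private layer sent underneath a common layer. For Rayleigh fading, $\Psi(C_0/2)\to\Var(\log S)=\pi^2/6$ as $P\to\infty$. Restricting to $\alpha\in\{0,P\}$ would give half of this value.

At $R=p/2$, \eqref{e:bec} gives the sum-rate $p+\frac12\sqrt{p\delta\CFB}+o(\sqrt{\CFB})$. Theorem~1 of~\cite{vahid} would limit the sum-rate to $2\beta p/(1+\beta)$, where $\beta=1+\delta(1-D^*/\min\{\delta,p\})$ and $H(D^*)=H(\delta)-\CFB$. This exceeds $p$ by $O(\CFB)$ if $\delta\ne1/2$, and by $(\sqrt2/8+o(1))\sqrt{\CFB}$ if $\delta=1/2$. Hence, for every $\delta\in(0,1)$, that bound fails at all sufficiently small positive feedback rates.

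Our second result allows memory. Each user has an independent stationary erasure process which, in each slot, keeps its state with probability $\lambda$ and otherwise redraws it from $\mathcal B(p)$. Every ergodic binary Markov chain with non-negative correlation has this form.

\begin{theorem}\label{t:markov}
Consider the BEC with Markov parameter $0\le\lambda<1$, one-sided feedback, and any fixed delay $d\ge0$. Fix $0<R<p$ and let $\rho=\min\{R,p-R\}$. As $\CFB\to0$,
\begin{align}
\Gamma(R)=\sqrt{\frac{1+\lambda}{1-\lambda}\cdot\frac{\delta\rho\,\CFB}{2}}+o\big(\sqrt{\CFB}\big).
\end{align}
\end{theorem}

Our last result holds at every feedback rate. Let $D(\cdot)$ be the distortion-rate function of a $\mathcal B(p)$ source when reporting a $1$ as $0$ costs $\delta$, and reporting a $0$ as $1$ costs $p$. The expected distortion of a binary report $\hat S$ is $p\delta-\Cov(S,\hat S)$, so
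\begin{align}
g(z)\triangleq p\delta-D(z)=\max_{I(S;\hat S)\le z}\Cov(S,\hat S).
\end{align}

\begin{theorem}\label{t:all}
Consider the memoryless BEC with one-sided feedback of any rate and $d\ge1$. For $0\le R_F,R_N\le p$, let $\tau=1-\max\{R_F,R_N\}/p$. Then $(R_F,R_N)\in\mathcal C$ only if
\begin{align}\label{e:outer}
R_F+R_N\le p+\tau\,g(\CFB/\tau),
\end{align}
and $(R_F,R_N)\in\mathcal C$ whenever
\begin{align}\label{e:inner}
R_F+R_N\le p+(1-\delta)\,\tau\,g(\CFB/\tau).
\end{align}
The product $\tau g(\CFB/\tau)$ is taken to be zero at $\tau=0$.
\end{theorem}

When $\CFB\ge H(\delta)$, \eqref{e:outer} is the full-feedback capacity region of~\cite{gt,lwv}. As $\delta\to0$, the ratio of the gains in~\eqref{e:inner} and~\eqref{e:outer} tends to one, uniformly in $\CFB$. We do not determine the exact region for fixed $\delta$ at intermediate feedback rates.

In the proofs, we write $C$ for $\CFB$.

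\section{Proof of Theorem~\ref{t:main}: Achievability}\label{s:ach}

\noindent{\bf Overview}: We (1) prove a coding theorem for scheduling after transmission; (2) build a signal that loses no rate in the absence of feedback; and (3) let the feedback bias the schedule slightly. Until the end of Step~3, we assume $C_F=C$.

\noindent{\bf Step~1}: Group the slots into frames of length $L$, and use bold letters for the variables of one frame. Let $\bU,A_F,A_N$ be independent, with $A_F$ and $A_N$ uniform on $\mathbb Z_M^m$. Let $\bX$ be a function of $(\bU,A_F+A_N)$ that meets the power constraint in expectation.

A schedule $T\in\{F,N\}^m$ is generated by a test channel from a finite-valued function of $\bS_F$. Set $V_i=A_{N,i}$ if $T_i=F$, and $V_i=A_{F,i}$ if $T_i=N$. Define
\begin{align*}
r_0&=I(\bU;\bY_k|\bS_k)-m\log M,\\
r_k&=I(A_k;\bY_k,V|\bU,\bS_k,T),\qquad k\in\{F,N\}.
\end{align*}
The value of $r_0$ is the same for both users.

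\begin{claim}\label{c:code}
Suppose the state vectors are i.i.d.\ across frames and users, $I(\bS_F;T)<LC$, and $r_0>0$. Then $\mathcal C$ contains every pair with $L\min\{R_F,R_N\}\ge m\log M$ and $L(R_F+R_N)\le r_0+r_F+r_N$.
\end{claim}

\begin{proof}
We use the channel simulation theorem~\cite{cuff}. It states that, with shared randomness, a finite test channel acting on an i.i.d.\ source can be simulated with vanishing total variation error at any description rate above its mutual information.

Use $B+2$ blocks of $\ell$ frames, with $\ell L>d$. In the first slot of block $b+1$, $\Rx_F$ sends at most $\ell LC$ nats that simulate $T^\ell$ for block $b$. This satisfies~\eqref{e:fb}. The transmitter then knows $V^\ell$ for block $b$ before block $b+2$ begins.

For each block, draw three independent i.i.d.\ codebooks. For $k\in\{F,N\}$, the $A_k^\ell$ codebook carries private data at a rate below $r_k$ per frame, or no data if $r_k=0$. The $\bU^\ell$ codebook of block $b$ is indexed by the sequence $V^\ell$ of block $b-2$, together with new data at a rate below $r_0$. Use dummy values where these are undefined, and for the private data of the last two blocks.

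Each receiver decodes the $\bU^\ell$ indices, which have rate below $I(\bU;\bY_k|\bS_k)$. It thus learns $\bU^\ell$ and $V^\ell$ for each of the first $B$ blocks. It then decodes its private data from $(\bY_k,\bS_k,\bU,V,T)^\ell$. Averaged over the codebooks, the true variables of a block are i.i.d.\ up to the simulation error, and competing codewords are independent of them. Information-density threshold decoding therefore has vanishing error probability as $\ell\to\infty$.

For any $\eta>0$, Markov's inequality gives a realization of all the randomness in the code with small error probability and power at most $(1+\eta)P$. Appending a fraction $\eta$ of silent slots restores the power constraint. Let $B\to\infty$ and $\eta\to0$. Since $r_k\le m\log M$, and the data of rate $r_0$ can be divided arbitrarily between the users, the claim follows.
\end{proof}

\noindent{\bf Step~2}: Fix a triple in~\eqref{e:psi} with $\E\av{v_Q}<\rho$ and $\sigma^2=\E[\Var v_Q]>0$. If $\Psi(\rho)=0$, there is nothing to prove. Otherwise, mixing with the choice $U=X$ shows that $\sigma^2$ can be taken arbitrarily close to $\Psi(\rho)$. For Gaussian fading, we take $X=U+X'$ with independent Gaussian terms given $Q$. Claim~\ref{c:gauss} below shows that this loses nothing.

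Choose $r$ with $\E\av{v_Q}<r<\rho$. Set $m=1$ and $M=\lceil e^{Lr}\rceil$, and fix $q_1,\dots,q_L$ with empirical law tending to $P_Q$. Draw $U_i\sim P_{U|Q=q_i}$ independently. Given $U^L$, draw a list of $M$ independent words from $\prod_iP_{X|U=U_i,Q=q_i}$. Let $\bU$ consist of $U^L$ \emph{and the list}. Let $\bX$ be the word in position $A=A_F+A_N$.

Define $J(\bs)=I(A;\bY|\bU,\bS=\bs)$. The coordinates of $\bX$ are independent and capacity-achieving, so for every $L$,
\begin{align}\label{e:noloss}
I(\bU;\bY|\bS)+\E J(\bS)=I(\bX;\bY|\bS)=LC_0.
\end{align}
Since $J\le\log M$ and $2r<C_0$, we have $r_0>0$ for large $L$.

The unscheduled user obtains its symbol from $V$. The scheduled user obtains the other symbol, and so sees the channel from $A$ to its output. Therefore
\begin{align*}
r_F&=\Pr(T=N)\log M+\E[\one{T=F}J(\bS_F)],\\
r_N&=\Pr(T=F)\log M+\Pr(T=N)\,\E J(\bS_N).
\end{align*}
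Together with~\eqref{e:noloss}, this gives
\begin{align}\label{e:cov}
r_0+r_F+r_N=LC_0+\Cov\big(\one{T=F},J(\bS_F)\big).
\end{align}

\begin{claim}\label{c:phi}
For every $\eta>0$ and all large $L$, there is a finite-valued function $\phi(\bS)$ with mean zero and variance one such that $\E[\phi J]\ge(1-\eta)\sigma\sqrt L$.
\end{claim}

\begin{proof}
By the chain rule, $J(\bs)=\sum_iv_{q_i}(s_i)-\Delta(\bs)$, where $\Delta(\bs)=I(\bU;\bY|U^L,\bS=\bs)\ge0$. Let $\imath_a$ be the information density, conditional on $(U^L,\bS)$, evaluated at word $a$ and the output $\bY$. For $a\ne A$, the conditional mean of $e^{\imath_a}$ given $(A,U^L,\bS,\bX,\bY)$ is one. Jensen's inequality gives, as in~\cite{hayashi},
\begin{align*}
\E\Delta&=\E\log\Big(\frac1M\sum_ae^{\imath_a}\Big)\le\E\log\Big(1+\frac{e^{\imath_A}}M\Big)\\
&\le\log2+\E(\imath_A-Lr)^+\\
&\le\log2+\frac{\Var\imath_A}{4(Lr-\E\imath_A)}=O(1).
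\end{align*}
Here we used $(x-y)^+\le x^2/(4y)$ for $y>0$. Also, $Lr-\E\imath_A$ grows linearly in $L$, and $\Var\imath_A=O(L)$ in both channel classes.

Let $G_L$ be the sum $\sum_iv_{q_i}(S_i)$, standardized. It converges in law to a standard normal $G$. Choose a finite step function $\psi$ such that $\psi(G)$ and $G$ have correlation above $1-\eta$. We have $|\Cov(\psi(G_L),\Delta)|\le2\|\psi\|_\infty\E\Delta=O(1)$. Hence
\begin{align*}
\Cov(\psi(G_L),J)=\sigma\sqrt L\,\big(\Cov(\psi(G),G)+o(1)\big).
\end{align*}
Take $\phi$ to be $\psi(G_L)$, standardized.
\end{proof}

\noindent{\bf Step~3}: Fix a large $L$, with $\log M<L\rho$, and let $C\to0$. Use the test channel
\begin{align*}
\Pr(T=F|\bS_F)=\frac{1+\epsilon\,\phi(\bS_F)}2,\qquad\epsilon=(1-\eta)\sqrt{2LC}.
\end{align*}
For small $C$, this is a valid channel with $I(\bS_F;T)=\epsilon^2/2+O(\epsilon^4)<LC$. The covariance in~\eqref{e:cov} equals $\epsilon\,\E[\phi J]/2$. Claims~\ref{c:code} and~\ref{c:phi} now give
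\begin{align*}
\Gamma(R)\ge(1-\eta)^2\sigma\sqrt{C/2}.
\end{align*}

Exchanging the users shows that the same rate pair is achievable when only $\Rx_N$ gives feedback. For a general division of $C$, interleave the two codes evenly, in proportions $C_F/C$ and $C_N/C$. A bounded initial silence ensures~\eqref{e:fb}. Letting $\eta\to0$ and $\sigma^2\to\Psi(\rho)$ completes the proof of achievability.

\section{Proof of Theorem~\ref{t:main}: Converse}\label{s:conv}

\noindent{\bf Overview}: We write the gain as a sum of terms $w_t(S_F[t])-w_t(S_N[t])$. Later feedback can influence the function $w_t$, but only between $0$ and a function $v_t$ fixed before slot $t$. A large $v_t$ costs rate. After centering $w_t$ at $v_t/2$, we bound its correlation with the states by the feedback rate.

\noindent{\bf Step~1}: Fix a code, and give $\mathcal G=(S_F^n,S_N^n)$ to both receivers. Given $\mathcal G$, the messages remain independent, $X^n$ is a function of them, and the channel is memoryless. Under this conditional law, let $Y^{(s)}$ be a fresh output with input $X[t]$, and define
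\begin{align*}
u_t(s)&=I(X[t];Y^{(s)}),\\
v_t(s)&=I(X[t];Y^{(s)}|W_N,Y_N^{t-1}),\\
w_t(s)&=I(X[t];Y^{(s)}|W_N,Y_N^{t-1},Y_{F,t+1}^n).
\end{align*}
These are random functions determined by $\mathcal G$, and $0\le w_t\le v_t\le u_t$. By the ordering of the states, both $w_t(s)$ and
\begin{align*}
v_t(s)-w_t(s)=I(Y_{F,t+1}^n;Y^{(s)}|W_N,Y_N^{t-1})
\end{align*}
are non-decreasing in $s$. The chain rule gives
\begin{align*}
I(W_F,W_N;Y_N^n|\mathcal G)&\le\textstyle\sum_t\E u_t(S_N[t]),\\
I(W_F;Y_N^n|W_N,\mathcal G)&=\textstyle\sum_t\E v_t(S_N[t]).
\end{align*}
Telescoping $I(W_F;Y_N^{t-1},Y_{F,t}^n|W_N,\mathcal G)$ over $t$ gives
\begin{multline*}
I(W_F;Y_F^n|W_N,\mathcal G)-I(W_F;Y_N^n|W_N,\mathcal G)\\
=\textstyle\sum_t\E\big[w_t(S_F[t])-w_t(S_N[t])\big].
\end{multline*}
By Fano's inequality, $nR_F\le I(W_F;Y_F^n|W_N,\mathcal G)+o(n)$ and $nR_N\le I(W_N;Y_N^n|\mathcal G)+o(n)$. Let $t$ be uniform on $\{1,\dots,n\}$, and drop it from the notation. With $\epsilon_n\to0$,
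\begin{align}
R_F+R_N&\le\E[u(S_N)+w(S_F)-w(S_N)]+\epsilon_n,\label{e:sum}\\
R_N&\le\E[u(S_N)-v(S_N)]+\epsilon_n.\label{e:rn}
\end{align}

We record two facts. First, $u_t$ and $v_t$ are determined by $(K^{t-d},S_N^{t-1})$. Second, $u_t$, $v_t$ and $w_t$ are all determined by
\begin{align*}
\mathcal H_t=\big((K_F^n,S_{F,t+1}^n),\,(K_N^n,S_N^{t-1})\big).
\end{align*}
Let $a_t$ and $b_t$ be the conditional densities of $S_F[t]$ and $S_N[t]$ given $\mathcal H_t$, relative to the law of $S$. The two state processes are independent. Thus $a_t$ depends only on the first half of $\mathcal H_t$, $b_t$ depends only on the second half, and they are independent. By the chain rule,
\begin{align}\label{e:budget}
\textstyle\sum_t\E\av{a_t\log a_t}=I(K_F^n;S_F^n)\le nC_F,
\end{align}
and likewise $\sum_t\E\av{b_t\log b_t}\le nC_N$.

\noindent{\bf Step~2}: The next claim explains why only the total feedback rate matters.

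\begin{claim}\label{c:transport}
Let $a$ and $b$ be independent random densities with $\E a=\E b=1$ pointwise and $\E\av{a\log a+b\log b}\le z$. Let $f$ be a random function, possibly dependent on both, with $|f|\le B$. Then
\begin{align*}
\E\av{(a-b)f}\le\sqrt{2z\,\E[\Var f]}+\tfrac43Bz.
\end{align*}
\end{claim}

\begin{proof}
Put $\mu=\sqrt{(a+2)/3}$ and $x=(a-1)/\mu$. Define $y$ from $b$ in the same way. We use the elementary inequality behind Pinsker's bound~\cite[Sec.~2.4]{tsybakov}:
\begin{align}\label{e:pinsker}
a\log a-a+1\ge\frac{3(a-1)^2}{2(a+2)}=\frac{x^2}2.
\end{align}
It gives $\E\av{x^2+y^2}\le2z$. Direct calculation shows that
\begin{align*}
a-1=x+e,\qquad e=\frac{\mu x^2}{3(\mu+1)}\in[0,x^2/3].
\end{align*}
Similarly, $b-1=y+e'$ with $e'\in[0,y^2/3]$. Hence $\E x\le0$ and $\E y\le0$ pointwise. By independence, $\E\av{xy}\ge0$, and so $\E\av{(x-y)^2}\le2z$.

Since $\av{a-b}=0$, we may replace $f$ by $f-\av f$, which is bounded by $2B$. Apply Cauchy--Schwarz to the term containing $x-y$. The remaining term is at most $2B\,\E\av{e+e'}\le4Bz/3$.
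\end{proof}

\noindent{\bf Step~3}: We first control the tails. For finite channels, let $\Lambda=\log|\mathcal X|$. For Gaussian fading, let $P_t=\E[|X[t]|^2|\mathcal G]$ and
\begin{align*}
\Lambda=\log(1+S_F)+\log(1+S_N)+\log(1+P_t).
\end{align*}
In both cases $u(S_F),u(S_N)\le\Lambda$. Our moment assumption and $\E P_t\le P$ imply that $\kappa(B)=\sup\E[\Lambda^2\one{\Lambda>B}]$ tends to zero as $B\to\infty$, where the supremum is over all codes. Take $B=\eta/\sqrt C$, with $\eta\to0$ sufficiently slowly as $C\to0$. Then
\begin{align}\label{e:tail}
BC+\kappa(B)/B=o(\sqrt C).
\end{align}

Let $\mathcal T$ be the set of slots in which some feedback alphabet has more than one element. By~\eqref{e:fb}, $|\mathcal T|\le nC/\log2$. Thus $\E[\Lambda\one{t\in\mathcal T}]=o(\sqrt C)$ by~\eqref{e:tail}. We may therefore set $u_t,v_t,w_t$ and $P_t$ to zero for $t\in\mathcal T$, at a cost of $o(\sqrt C)$ in~\eqref{e:sum} and~\eqref{e:rn}. After this change, $(u_t,v_t)$ is independent of $(S_F[t],S_N[t])$ for every $t$, even if $d=0$.

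Let $f=w-v/2$. By this independence,
\begin{align*}
\E[w(S_F)-w(S_N)]=\E[f(S_F)-f(S_N)].
\end{align*}
We have $|f|\le v/2$. Non-decreasing functions of $S$ have non-negative covariance, so
\begin{align*}
\Var f=\tfrac14\Var v-\Cov(w,v-w)\le\tfrac14\Var v.
\end{align*}
Clip $f$ to $[-B,B]$. This does not increase its variance, and it changes $\E[f(S_F)-f(S_N)]$ by at most $\kappa(B)/B$. For the clipped function, this expectation equals $\E\av{(a-b)f}$. Apply Claim~\ref{c:transport} for each $t$, and then Cauchy--Schwarz over $t$ using~\eqref{e:budget}. Taking $n$ large enough that $\epsilon_n\le C$, we obtain
\begin{align}
R_F+R_N&\le\E\av u+\sqrt{\tfrac C2\,\E[\Var v]}+o(\sqrt C),\label{e:s1}\\
R_N&\le\E\av u-\E\av v+o(\sqrt C).\label{e:s2}
\end{align}
The error terms are uniform over codes.

\noindent{\bf Step~4}: Apply these bounds to codes whose rates are within $C$ of the pair that defines $\Gamma(R)$. We have $\E\av u\le C_0$, and $\E[\Var v]\le\E\Lambda^2$ is bounded. Since $\Gamma(R)\ge0$, it follows that, as $C\to0$,
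\begin{align}\label{e:limit}
\E\av u\to C_0,\qquad\limsup\E\av v\le R.
\end{align}
We now show that $\limsup\E[\Var v]\le\Psi(R)$.

\noindent$\bullet$ \emph{Finite ordered channels.} As the law of $(U,X)$ varies, the pair $(P_X,v)$ ranges over the convex hull of the graph of the continuous map $P_X\mapsto(I(X;Y^{(s)}))_s$. This hull is compact. Hence the set of triples $(\av u,\av v,\Var v)$ is compact, and so is its convex hull.

Every limit point of $(\E\av u,\E\av v,\E[\Var v])$ is thus a finite mixture of such triples. By~\eqref{e:limit}, each component has $\av u=C_0$, and the mixture is feasible in~\eqref{e:psi} with $\rho=R$.

\noindent$\bullet$ \emph{Gaussian fading.} We need an extremal property of Gaussian layers.

\begin{claim}\label{c:gauss}
Let $v(s)=I(X;Y^{(s)}|U)$ with $\E|X|^2\le P'$. Then there is $\alpha\in[0,P']$ with $\av v=c(\alpha)$ and $\Var v\le\nu(\alpha)$.
\end{claim}

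\begin{proof}
Since $0\le v(s)\le\log(1+P's)$, we can choose $\alpha\in[0,P']$ with $c(\alpha)=\av v$. Put $\gamma(s)=\log(1+\alpha s)$. We have $v(s)=h(X+Z/\sqrt s\,|U)-\log(\pi e/s)$. For $0<s'<s$, the conditional entropy power inequality~\cite{egk} gives
\begin{align*}
\frac{e^{v(s')}}{s'}\ge\frac{e^{v(s)}}s+\frac1{s'}-\frac1s.
\end{align*}
So $(e^{v(s)}-1)/s$ is non-increasing, and $v-\gamma$ changes sign at most once, from positive to negative.

If there is no sign change, then $v=\gamma$ almost surely, since their means agree. Otherwise, let the change occur at $s_0$, and put $\zeta=v(s_0)+\gamma(s_0)$. As $v+\gamma$ is non-decreasing,
\begin{align*}
\Var v-\Var\gamma=\av{(v-\gamma)(v+\gamma-\zeta)}\le0.
\end{align*}
This proves the claim.
\end{proof}

Equality holds when $X=U+X'$ with independent terms and $X'\sim\mathcal{CN}(0,\alpha)$. This proves~\eqref{e:gauss}.

Returning to the code, Claim~\ref{c:gauss} gives a random $\alpha\le P_t$ with $\av v=c(\alpha)$ and $\Var v\le\nu(\alpha)$. Since $\av u\le c(P_t)$, \eqref{e:limit} implies $\E c(P_t)\to c(P)$. The function $c$ is increasing and strictly concave, and $\E P_t\le P$. Comparing $c$ with its tangent at $P$ shows that $P_t\to P$ in probability. Hence $\E(P_t-P)^+\le\E(P-P_t)^+\to0$.

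Let $\alpha'=\min\{\alpha,P\}$. The functions $\log(1+\alpha s)$ and $\log(1+\alpha's)$ differ by at most $\log^+(P_t/P)$, whose square is at most $(P_t-P)^+/P$. Minkowski's inequality gives
\begin{align*}
\sqrt{\E\nu(\alpha)}\le\sqrt{\E\nu(\alpha')}+o(1)\le\sqrt{\Psi(R+o(1))}+o(1).
\end{align*}
The concave function $\Psi$ is continuous at $R>0$, so the required bound follows.

In both classes, \eqref{e:s1} now gives $\Gamma(R)\le\sqrt{\Psi(R)C/2}+o(\sqrt C)$. Exchanging the users gives the same bound with $\Psi(C_0-R)$. This proves~\eqref{e:main}.

Finally, for the BEC, $v_q(s)=s\,j_q\log2$, where $j_q\in[0,1]$ is $H(X|U,Q=q)$ in bits. Thus $\Var v_q=p\delta j_q^2\log^22\le\delta\av{v_q}\log2$, with equality for $j_q\in\{0,1\}$. So $\Psi(\rho)=\delta\rho\log2$ in nats, which is~\eqref{e:bec} after conversion to bits.

\section{Proof of Theorem~\ref{t:markov}}

\noindent{\bf Achievability}: Use the frame of Section~\ref{s:ach} with uniform inputs. Take $U_i$ constant in the first $\lfloor\theta L\rfloor$ slots and $U_i=X_i$ in the others, where $0<\theta<\rho/p$. Identity~\eqref{e:noloss} still holds. Both $\imath_A$ and $\sum_iv_{q_i}(S_i)$ equal $\log2$ times the number of receptions in the first $\lfloor\theta L\rfloor$ slots. This number obeys a central limit theorem with variance asymptotic to $\theta Lp\delta(1+\lambda)/(1-\lambda)$. Claim~\ref{c:phi} and Step~3 therefore give the stated gain as $\theta\to\rho/p$, provided that different frames have independent states.

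To remove this proviso, take a code for independent frames with error probability at most $\epsilon$, and interleave many copies of it frame by frame. The result satisfies~\eqref{e:fb}. As the number of copies grows, the states seen by each copy converge in total variation to independent frames. Each copy then fails with probability at most $2\epsilon$. By Markov's inequality, the fraction of failed copies exceeds $\sqrt{2\epsilon}$ with probability at most $\sqrt{2\epsilon}$. An outer code for each user corrects this fraction, with a rate loss that vanishes as $\epsilon\to0$.

\noindent{\bf Converse}: Fix $k\in\{F,N\}$. For $s\in\{0,1\}^n$, let $X_s$ denote the inputs in the slots where $s_t=1$. Let $\Phi(s)$ be $H(X_s|W_k)$ in bits, computed given the realized feedback $K^n$. Put $h_F=\E\Phi(S_F^n)/n$ and $h_N=\E\Phi(S_N^n)/n$. We omit terms that vanish as $n\to\infty$. Fano's inequality gives
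\begin{align*}
k=N:&\quad R_F\le h_F,\quad R_N\le p-h_N,\\
k=F:&\quad R_N\le h_N,\quad R_F\le p-h_F.
\end{align*}
We will show that, for either $k$,
\begin{align}\label{e:mk}
|h_F-h_N|\le\sqrt{\frac{1+\lambda}{1-\lambda}\cdot\frac{\delta h_NC}2}+O(C).
\end{align}
This suffices. In both cases the gain is at most $|h_F-h_N|$. At the pair defining $\Gamma(R)$, the first case has $h_N\le R$. The second has $h_N\le h_F+O(\sqrt C)\le p-R+O(\sqrt C)$.

\noindent{\bf Step~1}: The chain can be generated by cutting independently between adjacent slots with probability $1-\lambda$, and assigning an independent $\mathcal B(p)$ value to each resulting run. In particular, it is reversible.

Keep $S_{F,t}^n$, and resample the earlier states backward from $S_F[t]$ according to the chain. Let $\Phi_t$ be the mean of $\Phi$ over this resampling, with $K^n$ held fixed. Then $\Phi_t$ is an affine function of $S_F[t]$, with a slope $w_t$ determined by $(K^n,S_{F,t+1}^n)$. Moreover, $\Phi_{t+1}$ is the same affine function evaluated at $p_t=\lambda S_F[t+1]+(1-\lambda)p$. For $t=n$, we set $p_n=p$, and $\Phi_{n+1}$ resamples the whole sequence. Telescoping gives
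\begin{align}\label{e:mtel}
n(h_F-h_N)=\textstyle\sum_t\E[(q_t-p_t)w_t],
\end{align}
where $q_t=\Pr(S_F[t]=1|K^n,S_{F,t+1}^n)$. The binary divergences $z_t=D(\mathcal B(q_t)\|\mathcal B(p_t))$ satisfy $\sum_t\E z_t=I(K^n;S_F^n)\le nC$.

\noindent{\bf Step~2}: In the resampling, let $\mathcal I$ be the interval from the last cut before $t$ up to $t$. Changing $S_F[t]$ changes exactly the states in $\mathcal I$. Thus $w_t$ is the mean conditional entropy of the inputs in $\mathcal I$, given $W_k$ and the unerased inputs before and after $\mathcal I$.

Define $v_t$ in the same way, without conditioning on the inputs after $\mathcal I$. Then $v_t$ is determined by $K^t$, and
\begin{align*}
0\le w_t\le v_t\le\E|\mathcal I|\le1/(1-\lambda).
\end{align*}
Expand $\Phi(S_N^n)$ by the chain rule over the runs of $S_N^n$. A run of ones ends at $t$ with probability at least $(1-\lambda)p$, and its mean contribution is then $v_t$. Hence $nh_N\ge(1-\lambda)p\sum_t\E v_t$, and
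\begin{align}\label{e:mv}
\sum_t\E v_t^2\le\frac{nh_N}{p(1-\lambda)^2}.
\end{align}

\noindent{\bf Step~3}: Let $\ell_t$ be the time since the last slot of $\mathcal T$ at or before $t$, with $\ell_t=\infty$ if there is none. Given $K^t$, the law of $(S_F[t],S_F[t+1])$ is within $\lambda^{\ell_t}$ of its stationary law in total variation. Also, $\sum_t\lambda^{\ell_t}\le|\mathcal T|/(1-\lambda)=O(nC)$. For $t<n$, we have $\E[S_F[t]-p_t]=0$ and $\E[p_t(1-p_t)]=p\delta(1-\lambda^2)$. Therefore, up to errors of size $O(nC+1)$,
\begin{align*}
\textstyle\sum_t\E[(q_t-p_t)v_t]&=0,\\
\textstyle\sum_t\E[p_t(1-p_t)v_t^2]&=p\delta(1-\lambda^2)\textstyle\sum_t\E v_t^2.
\end{align*}
The first relation lets us replace $w_t$ in~\eqref{e:mtel} by $w_t-v_t/2$, whose magnitude is at most $v_t/2$.

Applying~\eqref{e:pinsker} to the two states gives $(q_t-p_t)^2\le2z_t\big(p_t(1-p_t)+|q_t-p_t|/3\big)$. Hence $|q_t-p_t|\le\sqrt{2p_t(1-p_t)z_t}+2z_t/3$. By Cauchy--Schwarz,
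\begin{align*}
|h_F-h_N|\le\Big(\frac C{2n}\sum_t\E[p_t(1-p_t)v_t^2]\Big)^{1/2}+O(C).
\end{align*}
The second relation and~\eqref{e:mv} now yield~\eqref{e:mk}.

\section{Proof of Theorem~\ref{t:all}}

The function $g$ is bounded, concave and non-decreasing, with $g(0)=0$. Hence $\tau g(C/\tau)$ is continuous and non-decreasing in $\tau$.

\noindent{\bf Converse}: Return to Step~1 of Section~\ref{s:conv}. In bits, $u_t(s)\le s$, $v_t(s)=sj_t$, and $w_t(s)=si_t$, with $0\le i_t\le j_t\le1$. Let $q_t=\Pr(S_F[t]=1|\mathcal H_t)$ and $\hat S=\one{q_t>p}$. Since $C_N=0$, $S_N[t]$ is independent of $\mathcal H_t$. Up to vanishing terms, \eqref{e:rn} gives $\E j_t\le1-R_N/p$, and~\eqref{e:sum} gives
\begin{align*}
R_F+R_N-p&\le\E[(q_t-p)i_t]\le\E[(q_t-p)^+j_t]\\
&=\E[(S_F[t]-p)\hat S\,j_t].
\end{align*}

The variable $\Omega=(t,K^{t-1},S_N^{t-1})$ determines $j_t$, because $d\ge1$. It is independent of $S_F[t]$. Let $z(\omega)=I(S_F[t];\hat S|\Omega=\omega)$. Since $(\hat S,\Omega)$ is a function of $(t,\mathcal H_t)$, \eqref{e:budget} gives $\E z(\Omega)\le C$. By the definition of $g$, and then Jensen's inequality with the weights $j_t\le1$,
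\begin{align*}
R_F+R_N-p\le\E[j_t\,g(z(\Omega))]\le(\E j_t)\,g(C/\E j_t).
\end{align*}
This is~\eqref{e:outer} with $1-R_N/p$ in place of $\tau$.

Now exchange the users in Step~1. The gain becomes $\E[(p-q_t)i_t]$, where $q_t=\Pr(S_F[t]=1|K^n,S_F^{t-1})$, and $\E j_t\le1-R_F/p$. The same argument, with $\hat S=\one{q_t<p}$ and $\Omega=(t,S_F^{t-1})$, gives the bound with $1-R_F/p$. Together, the two bounds prove~\eqref{e:outer}.

\noindent{\bf Achievability}: Time-sharing covers $R_F+R_N\le p$. Otherwise, \eqref{e:inner} implies $C>0$ and $\tau>0$, and we have $\tau<1/2$ and $\min\{R_F,R_N\}>p\tau$.

Apply Claim~\ref{c:code} with $M=2$ and $m/L<p\tau$. Send the bits of $A_F+A_N$ in the first $m$ slots, and independent uniform bits $\bU$ in the remaining slots. For each $i\le m$, generate $\hat S_i$ from $S_{F,i}$ through a test channel attaining $g(C/\tau)$. Set $T_i=F$ exactly when $\hat S_i=1$.

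Then $I(\bS_F;T)\le mC/\tau<LC$. In bits, $r_0=p(L-m)-m$, which is positive since $m/L<p/2$. Furthermore,
\begin{align*}
r_F&=m\big[\Pr(\hat S=0)+\Pr(\hat S=1,S=1)\big],\\
r_N&=m\big[\Pr(\hat S=1)+p\Pr(\hat S=0)\big].
\end{align*}
Thus $r_0+r_F+r_N=pL+m\,g(C/\tau)$. Letting $m/L\to p\tau$ proves~\eqref{e:inner}.

\begin{thebibliography}{99}

\bibitem{vahid} A.~Vahid, ``Distortion-based outer-bounds for channels with rate-limited feedback,'' arXiv:2105.03581, 2021.

\bibitem{gt} L.~Georgiadis and L.~Tassiulas, ``Broadcast erasure channel with feedback: Capacity and algorithms,'' in \emph{Proc. NetCod}, 2009.

\bibitem{lwv} S.-C. Lin, I.-H. Wang, and A.~Vahid, ``Capacity of broadcast packet erasure channels with single-user delayed CSI,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{hs} M.~Heindlmaier and S.~Saeedi Bidokhti, ``Capacity regions of two-receiver broadcast erasure channels with feedback and memory,'' arXiv:1612.01487, 2016.

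\bibitem{hyp} C.~He, S.~Yang, and P.~Piantanida, ``A novel transmission scheme for the $K$-user broadcast channel with delayed CSIT,'' arXiv:1705.05255, 2017.

\bibitem{ww} Y.~Wu and M.~Wigger, ``Coding schemes with rate-limited feedback that improve over the no feedback capacity for a large class of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{nel} P.~Noorzad, M.~Effros, and M.~Langberg, ``Can negligible cooperation increase network capacity? The average-error case,'' arXiv:1801.03655, 2018.

\bibitem{dueck} G.~Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Information and Control}, vol.~46, 1980.

\bibitem{mat} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{sw} O.~Shayevitz and M.~Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

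\bibitem{cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{egk} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
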